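# How Many Derivatives Synchronize in a Network of Boundary-Actuated Semilinear Hyperbolic Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix inequalities due to Ferrante, Casadei, and Prieur guarantee that identical boundary-coupled semilinear hyperbolic systems synchronize in $\mathcal L_2$. We ask how many derivatives synchronize when the nonlinearity and the solutions are smooth. Suppose that an uncoupled agent has a solution that grows subexponentially while one of its derivatives grows exponentially. Then, for every gain and every connected undirected graph with a nonzero Laplacian eigenvalue outside a null set, synchronization is unstable in all derivatives of high order. We give a sharp sufficient condition for $m$ derivatives to synchronize, and a sharp bound on the range of eigenvalues over which one gain can achieve this. In the example of Ferrante, Casadei, and Prieur, four derivatives synchronize, while the fifth diverges for an open set of smooth data.

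## I. Introduction

Diffusive coupling can make identical systems follow a common trajectory that none of them knows in advance. For linear agents, the problem reduces to one stability test for each nonzero Laplacian eigenvalue. Master stability functions give the same reduction locally for nonlinear agents [2].

Several authors have studied the problem for partial differential equations (*PDEs*). Boundary-coupled diffusion and wave equations are treated in [3] and [4]. Observers that synchronize with semilinear or chaotic hyperbolic systems are constructed in [5] and [6]. The closest work is [1], where Ferrante, Casadei, and Prieur give matrix inequalities for global exponential $\mathcal L_2$ synchronization of semilinear hyperbolic agents.

In this paper, we ask whether the derivatives of such agents synchronize as well. For linear agents they do, because time derivatives solve the same equation. Similarly, the conditions in [7] for local $C^q$ stability of a steady state do not depend on $q\geq1$. A synchronized nonlinear network, however, may follow a trajectory that becomes steeper and steeper. We show that the error inherits this steepening. For smooth nonlinearities with bounded derivatives, the contribution is threefold.

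i) The inequalities of [1] give a decay rate $\alpha$. The same inequalities at the *zero* Laplacian eigenvalue give a growth rate $\beta$. Derivatives of order $m$ synchronize if $m\beta<\alpha$, and this is sharp (Theorems 1 and 5).

ii) If a free solution of subexponential growth steepens exponentially, then for every gain and almost every eigenvalue only finitely many derivatives synchronize (Theorem 2). We also find the optimal bound on the eigenvalue range compatible with order $m$ (Theorem 3 and Corollary 1).

iii) We give exact answers for two classes: dissipative agents with a single speed, and a family that contains the example of [1] (Theorems 4 and 5).

Exponential steepening of a single hyperbolic system is well known [8], [9]. The dependence of stability on the norm found in [10] concerns steady states of quasilinear systems. Ratios of Lyapunov exponents also govern the smoothness of invariant graphs in generalized synchronization [11]. Here the synchronization set is a linear subspace, and regularity is lost in the convergence to it. Our lower bound adapts Herman's subharmonicity method [12], with the Laplacian eigenvalue as the parameter.

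Section II collects preliminary material. Section III contains the general results, and Section IV applies them to the two classes above. Section V treats the example of [1].

## II. Basic Notions and Preliminaries

### 1) Notation

The Euclidean norm is $|\cdot|$. The $\mathcal L_2$ and supremum norms on $(0,1)$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The set of positive definite diagonal $N\times N$ matrices is $\mathbb D_+^N$, and $\mathbf 1$ is the all-ones vector. Smooth means $C^\infty$. For a smooth function $w$ on $[0,\infty)\times[0,1]$, set
$$
[w(t)]_m:=\max_{0\le j\le m}\|\partial_t^jw(t,\cdot)\|_\infty,\qquad
\omega_m(w):=\limsup_{t\to\infty}\tfrac1t\log[w(t)]_m .
$$
The Landau–Kolmogorov inequality $\|u\|_{C^j}\le C\|u\|_{C^0}^{1-j/m}\|u\|_{C^m}^{j/m}$, applied on the windows $[t,t+1]$, gives
$$
\omega_j(w)\le\big(1-\tfrac jm\big)\,\omega_0(w)+\tfrac jm\,\omega_m(w),\qquad 0<j<m. \tag{1}
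$$

### 2) Agents and graphs

As in [1], we consider $n\ge2$ agents
$$
\begin{aligned}
&\partial_tx_i+S\partial_\chi x_i=F(x_i),\qquad \chi\in(0,1),\\
&x_i(t,0)=Hx_i(t,1)+BK\sum_{j=1}^nL_{ij}\,x_j(t,1),
\end{aligned}\tag{2}
$$
where $S=\operatorname{diag}(s_1,\dots,s_{n_p})\in\mathbb D_+^{n_p}$. In [1], $F(x)=-Eh(Qx)$. The shortest transit time is $\tau:=1/\max_ls_l$.

**Assumption 1.** The map $F$ is smooth, and each of its derivatives of order at least one is bounded. The matrix $L$ is the Laplacian of a connected undirected weighted graph.

This assumption is in force throughout, except for an extension in Section IV-B. The smallest and largest nonzero eigenvalues of $L$ are $\underline\lambda$ and $\overline\lambda$. By the method of characteristics, smooth compatible data give global smooth solutions, which depend smoothly on parameters. We write $\mathbf x=(x_i)_i$, $\bar x=\frac1n\sum_ix_i$, and $\mathbf e=(x_i-\bar x)_i$.

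**Definition 1.** The network *synchronizes to order $m$* if there are $\gamma>0$ and a nondecreasing function $\kappa$ such that every smooth solution satisfies
$$
[\mathbf e(t)]_m\le\kappa\big([\mathbf x(0)]_m\big)\,e^{-\gamma t}\,[\mathbf e(0)]_m\qquad\forall t\ge0 .
$$

**Definition 2.** A *free solution* is a smooth solution $z$ of one agent with $K=0$. It *steepens* if $\omega_0(z)\le0<\omega_m(z)$ for some $m$. In that case $\omega_m(z)/m$ is nondecreasing by (1), and we set
$$
\sigma(z):=\lim_{m\to\infty}\omega_m(z)/m>0 .
$$

### 3) Linear hyperbolic systems

Let $\Sigma\in\mathbb D_+^N$, and let $A$ be smooth and bounded. We denote by $U(t,t_0)$ the evolution operator, defined along characteristics, of
$$
\partial_tv+\Sigma\partial_\chi v=A(t,\chi)v,\qquad v(t,0)=Gv(t,1). \tag{3}
$$
One always has
$$
\|U(t,t_0)\|_\infty\le Ce^{c(t-t_0)}, \tag{4}
$$
where $c>0$ depends only on the largest speed and on bounds for the row-sum norms of $A$ and $G$. In particular, $c$ does not depend on $N$. To see this, multiply $v$ by $e^{k\chi}$, with $k$ so large that the boundary matrix $e^{-k}G$ has row-sum norm at most one, and apply Grönwall's inequality to the largest component.

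The next lemma is proved in the Appendix. Its counterpart for difference equations is known [13], [14].

**Lemma 1.** Suppose that, for some $R\in\mathbb D_+^N$ and $\mu,r\in\mathbb R$,
$$
G^\top RG\preceq e^{-\mu}R,\qquad \Sigma^{-1}RA+A^\top R\Sigma^{-1}\preceq(\mu I+2r\Sigma^{-1})R \tag{5}
$$
everywhere. Then $\|U(t,t_0)\|_\infty\le Ce^{r'(t-t_0)}$ for every $r'>r$. The constant $C$ depends on $A$ only through a bound for $|A|$.

**Lemma 2.** Let $\gamma>0$.

(i) If $\|U(t,t_0)\|_\infty\le Ce^{r(t-t_0)}$ and $|\partial_t^jA|\le Ce^{j\gamma t}$ for $1\le j\le m$, then smooth solutions of (3) satisfy $[v(t)]_m\le C'e^{(r+m\gamma)t}[v(0)]_m$.

(ii) Let $\mathbf x$ be a smooth solution of (2), or a free solution. Suppose that the linearization along $\mathbf x$ satisfies $\|U(t,t_0)\|_\infty\le Ce^{\gamma(t-t_0)}$. Then $\|\partial_t^j\mathbf x(t)\|_\infty\le C_je^{j\gamma t}$ for $j\ge1$, where $C_j$ depends on $\mathbf x$ only through $C$ and a bound for $[\mathbf x(0)]_j$.

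*Proof:* The function $\partial_t^jv$ solves (3) with the source $\sum_{i=1}^j\binom ji\partial_t^iA\,\partial_t^{j-i}v$. By induction, this source is $O(e^{(r+j\gamma)t}[v(0)]_j)$, so Duhamel's formula gives (i). For (ii), the function $\partial_t\mathbf x$ solves the linearization, which gives the case $j=1$. If the claim holds up to order $j$, the chain rule and (i), with $r=\gamma$ and $m=j$, give it at order $j+1$. ∎

In particular, (4) and Lemma 2 show that $\sigma(z)$ is finite.

### 4) A polynomial inequality

For $0<a<b$, let $\nu$ be the image under $u\mapsto1/u$ of the arcsine distribution on $[1/b,1/a]$. It is a probability measure equivalent to Lebesgue measure on $[a,b]$. Set
$$
g:=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.
$$
The following form of the Poisson–Jensen inequality is classical [15]. A proof is recalled in the Appendix.

**Lemma 3.** Every polynomial $P$ of degree at most $d$ satisfies $\int\log|P|\,d\nu\ge\log|P(0)|-dg$.

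## III. Synchronization of Higher Order

### A. Sufficient conditions

For $\mathcal I\subset\mathbb R$ and $r\in\mathbb R$, we say that *condition $\mathcal C(\mathcal I,r)$* holds if there are $R\in\mathbb D_+^{n_p}$ and $\mu\in\mathbb R$ for which (5) holds with
$$
\Sigma=S,\qquad G=H+\varrho BK\quad\forall\varrho\in\mathcal I,\qquad A=DF(\xi)\quad\forall\xi\in\mathbb R^{n_p}.
$$

**Remark 1.** Let $F(x)=-Eh(Qx)$, where $h$ satisfies the incremental cone condition of [1] with matrices $G_{12},G_{22}$. Taking difference quotients shows that $w=Dh(Q\xi)Qv$ satisfies $2v^\top Q^\top G_{12}w+w^\top G_{22}w\ge0$. Hence the second inequality in (5) follows from
$$
\begin{bmatrix}-(\mu I+2rS^{-1})R&-S^{-1}RE+\varsigma Q^\top G_{12}\\ \bullet&\varsigma G_{22}\end{bmatrix}\preceq0,\qquad\varsigma\ge0,
$$
where $\bullet$ is the symmetric block. Thus the hypotheses of [1, Proposition 3] imply $\mathcal C(\{\underline\lambda,\overline\lambda\},-\alpha)$ for some $\alpha>0$. Condition $\mathcal C(\{0\},\beta)$ involves neither the gain nor the graph, and it always holds for large $\beta$.

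**Theorem 1.** Suppose that $\mathcal C(\{\underline\lambda,\overline\lambda\},-\alpha)$ and $\mathcal C(\{0\},\beta)$ hold, with $\alpha>0$ and $\beta\ge0$. For every $m\ge0$ and $\varepsilon>0$, there is a nondecreasing $\kappa$ such that all smooth solutions satisfy
$$
[\mathbf e(t)]_m\le\kappa\big([\mathbf x(0)]_m\big)\,e^{(m\beta-\alpha+\varepsilon)t}\,[\mathbf e(0)]_m .
$$
In particular, the network synchronizes to order $m$ if $m\beta<\alpha$.

*Proof:* Fix $\alpha'\in(0,\alpha)$ and $\beta'>\beta$. The proof has three steps.

*Step 1: The error.* Write $F(x_i)=F(\bar x)+A_ie_i$, where $A_i=\int_0^1DF(\bar x+ue_i)\,du$. Let the columns of $V\in\mathbb R^{n\times(n-1)}$ be orthonormal eigenvectors of $L$ for its nonzero eigenvalues $\lambda_i$. Then $\tilde{\mathbf e}=(V^\top\otimes I)\mathbf x$ has the same norms as $\mathbf e$. It solves (3) with
$$
\Sigma=I\otimes S,\qquad G=\bigoplus_i(H+\lambda_iBK),\qquad A=(V^\top\otimes I)\operatorname{diag}(A_i)(V\otimes I).
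$$
These data satisfy (5) with weight $I\otimes R$ and $r=-\alpha$. Indeed, the first inequality is convex in $\varrho$, and the second is preserved by averaging and by congruence with $V\otimes I$. By Lemma 1, the evolution operator is bounded by $Ce^{-\alpha'(t-t_0)}$. This proves the case $m=0$.

*Step 2: The derivatives of the state.* The linearization of (2) has coefficient $\operatorname{diag}(DF(x_i))$. If we replace it with $I\otimes DF(\bar x)$, the system splits into one system for each eigenvalue of $L$, including zero. By Lemma 1, each of these has evolution operator bounded by $Ce^{\beta'(t-t_0)}$.

The two coefficients differ by $O(\|\mathbf e(t)\|_\infty)$, whose time integral is $O(\|\mathbf e(0)\|_\infty)$. By Duhamel's formula and Grönwall's inequality, the true linearization satisfies the same bound, with a constant depending on $\|\mathbf e(0)\|_\infty$. Lemma 2(ii) gives $\|\partial_t^j\mathbf x(t)\|_\infty\le C_je^{j\beta't}$.

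*Step 3: The derivatives of the error.* By the chain rule, the coefficient of Step 1 satisfies $|\partial_t^jA|\le Ce^{j\beta't}$ for $1\le j\le m$. Lemma 2(i) gives the claimed estimate with exponent $m\beta'-\alpha'$, which can be taken below $m\beta-\alpha+\varepsilon$. ∎

**Remark 2.** Solving (2) and the equation of Step 1 for the $\chi$-derivative extends the estimate to all space and mixed derivatives of $\mathbf e$ of order at most $m$.

### B. Necessary conditions

In this subsection, the gain $K$ is arbitrary and $z$ is a steepening free solution, with $\sigma=\sigma(z)$. After a time shift, we may assume that $z$ is defined for $t\ge-1$.

We start the agents on slightly time-shifted copies of $z$ and then switch on the coupling. Fix a smooth function $\vartheta$ that vanishes near $t=0$ and equals one for $t\ge1$. Let $Lv=\lambda v$, with $\lambda\ne0$ and $|v|=1$. For $|\delta|\le1$, let $\mathbf x^\delta$ solve (2) with gain $\vartheta(t)K$ and data
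$$
x_i^\delta(0,\cdot)=z(\delta v_i,\cdot).
$$
These data are compatible. Hence $\mathbf x^\delta$ is smooth in $(\delta,t,\chi)$, and it solves (2) for $t\ge1$. Moreover, $\mathbf x^0=\mathbf 1\otimes z$ and
$$
\partial_\delta\mathbf x^\delta|_{\delta=0}=\partial_\delta\mathbf e^\delta|_{\delta=0}=v\otimes\eta_\lambda, \tag{6}
$$
where $\eta_\lambda$ solves
$$
\begin{aligned}
&\partial_t\eta+S\partial_\chi\eta=DF(z)\eta,\qquad \eta(0,\cdot)=\partial_tz(0,\cdot),\\
&\eta(t,0)=(H+\lambda\vartheta(t)BK)\,\eta(t,1).
\end{aligned}\tag{7}
$$
System (7) makes sense for every real $\lambda$, and $\eta_0=\partial_tz$. The next result transfers the growth of derivatives from $\lambda=0$ to positive $\lambda$.

**Proposition 1.** For all $0<a<b$ and $m\ge0$,
$$
\int_a^b\omega_m(\eta_\lambda)\,d\nu(\lambda)\ \ge\ \omega_m(\partial_tz)-\frac g\tau . \tag{8}
$$
Moreover, there is a Lebesgue null set $\mathcal N\subset(0,\infty)$ such that
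$$
\lim_{m\to\infty}\omega_m(\eta_\lambda)/m=\sigma\qquad\forall\lambda\in(0,\infty)\setminus\mathcal N. \tag{9}
$$

*Proof:* *Step 1: An upper bound.* For $\sigma'>\sigma$ and $j\geq1$, one has $\|\partial_t^jz(t)\|_\infty\le C_je^{j\sigma't}$. Apply (4) and Lemma 2(i) from time $1$. This gives
$$
[\eta_\lambda(t)]_m\le Ce^{(c+m\sigma')t}\qquad\forall\lambda\in[a,b], \tag{10}
$$
where $c$ is independent of $m$ and $\sigma'$, and both $C$ and $c$ are independent of $\lambda$.

*Step 2: Polynomial dependence on $\lambda$.* Let $\eta^{(0)}=\partial_tz$. For $k\ge1$, let $\eta^{(k)}$ solve the PDE in (7) with zero initial data and
$$
\eta^{(k)}(t,0)=H\eta^{(k)}(t,1)+\vartheta(t)BK\eta^{(k-1)}(t,1).
$$
No signal travels faster than $1/\tau$. By induction, $\eta^{(k)}(t,\chi)=0$ for $t\le(k-1+\chi)\tau$. Therefore $\eta_\lambda=\sum_k\lambda^k\eta^{(k)}$, and each $\partial_t^j\eta_\lambda(t,\chi)$ is a polynomial in $\lambda$ of degree at most $1+t/\tau$.

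Given $t$, choose $j\le m$, a point $\chi$, and a unit vector $u$ such that $u^\top\partial_t^j\eta_0(t,\chi)=[\eta_0(t)]_m$. Lemma 3, applied to $P(\lambda)=u^\top\partial_t^j\eta_\lambda(t,\chi)$, gives
$$
\int\log[\eta_\lambda(t)]_m\,d\nu(\lambda)\ge\log[\partial_tz(t)]_m-(1+t/\tau)g .
$$
Divide by $t$, and let $t\to\infty$ along a sequence realizing $\omega_m(\partial_tz)$. By (10), the reverse Fatou lemma applies and yields (8).

*Step 3: High orders.* Set $D_m(\lambda)=\sigma-(\omega_m(\eta_\lambda)-c)/m$. By (10), $D_m\ge0$ and $\omega_0(\eta_\lambda)\le c$. By (1), $D_m$ is nonincreasing in $m$. For large $m$, we have $\omega_{m+1}(z)>0\ge\omega_0(z)$, and hence $\omega_m(\partial_tz)=\omega_{m+1}(z)$. Thus (8) gives
$$
\int D_m\,d\nu\le\sigma-\frac{\omega_{m+1}(z)-c-g/\tau}{m}\longrightarrow0 .
$$
It follows that $D_m\to0$ almost everywhere on $[a,b]$. Countably many such intervals cover $(0,\infty)$, which proves (9). ∎

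The set $\mathcal N$ does not depend on the graph. We now pass to the nonlinear network.

**Theorem 2.** Let the agent have a steepening free solution $z$, and let $K$ be any gain. Suppose that $L$ has a nonzero eigenvalue outside the null set $\mathcal N$. Then, for every $\sigma_0\in(0,\sigma(z))$ and every sufficiently large $m$, there are smooth solutions $\mathbf x_k$ of (2) and times $t_k\to\infty$ such that:

- the initial data $\mathbf x_k(0,\cdot)$ converge in $C^\infty$ to a synchronized state;
- the errors satisfy $[\mathbf e_k(t_k)]_m\ge e^{m\sigma_0t_k}$.

In particular, the network synchronizes to at most finitely many orders.

*Proof:* Use the family $\mathbf x^\delta$ for such an eigenvalue $\lambda$, and fix $\varepsilon>0$ with $\sigma-4\varepsilon>\sigma_0$.

*Step 1: Accuracy of the linearization.* We claim that there is $c>0$, independent of $m$, such that
$$
[\mathbf e^\delta(T)-\delta\,v\otimes\eta_\lambda(T)]_m\le C_m\,\delta^2e^{(2c+m(\sigma+\varepsilon))T} \tag{11}
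$$
whenever $T$ is large, depending on $m$, and $0\le\delta\le e^{-2cT}$.

Set $\ell=e^{-(\sigma+\varepsilon)T}$ and $X^\delta=(X_0,\dots,X_m)$, where $X_j=\ell^j\partial_t^j\mathbf x^\delta$. On $[1,T]$, each block $X_j$ satisfies the boundary condition of (2). Together, the blocks solve a semilinear system with the same speeds and a source $\mathcal F$. With $F$ acting agentwise, Faà di Bruno's formula gives
$$
\mathcal F_0=F(X_0),\qquad \mathcal F_j=DF(X_0)X_j+q_j\quad(j\geq1).
$$
Here $q_j$ is a polynomial in $X_1,\dots,X_{j-1}$ with no terms of degree below two, whose coefficients are derivatives of $F$ at $X_0$. The derivative orders in each monomial add up to $j$, so $\mathcal F$ does not depend on $\ell$.

Consequently, there is $\theta_m>0$ such that, on the set
$$
\mathcal U=\{X:\ |X_j|\le\theta_m\ \text{for }1\le j\le m\},
$$
$D^2\mathcal F$ is bounded, and the row-sum norm of $D\mathcal F$ exceeds the supremum of that of $DF$ by at most one. Let $c$ be the corresponding exponent in (4). It is independent of $m$.

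At $t=1$, both $\partial_\delta X^\delta$ and $\partial_\delta^2X^\delta$ are bounded uniformly in $T$ and $\delta$. If $X^\delta$ takes values in $\mathcal U$ on $[1,T]\times[0,1]$, then (4) and Duhamel's formula give
$$
|\partial_\delta X^\delta|\le C_me^{ct},\qquad|\partial_\delta^2X^\delta|\le C_me^{2ct}. \tag{12}
$$
For $\delta=0$ and large $T$, the choice of $\ell$ ensures that $|X_j|\le\theta_m/2$ on $[1,T]$ for $j\geq1$. Also $C_me^{cT}e^{-2cT}<\theta_m/2$ for large $T$. By continuity in $\delta$ and the first bound in (12), $X^\delta$ stays in $\mathcal U$ for all $\delta\in[0,e^{-2cT}]$. Taylor's formula, the second bound in (12), and division by $\ell^m$ now give (11).

*Step 2: Choice of the perturbation.* By (9), all large $m$ satisfy $m\varepsilon>2c$ and $\omega_m(\eta_\lambda)>m(\sigma-\varepsilon)$. For such $m$, choose $T_k\to\infty$ with $[\eta_\lambda(T_k)]_m\ge e^{m(\sigma-\varepsilon)T_k}$, and set $\delta_k=e^{-3m\varepsilon T_k}$. The ratio of the right-hand side of (11) to $\delta_k[\eta_\lambda(T_k)]_m$ is at most $C_me^{(2c-m\varepsilon)T_k}$, which tends to zero. Hence, for large $k$,
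$$
[\mathbf e^{\delta_k}(T_k)]_m\ge\tfrac12e^{m(\sigma-4\varepsilon)T_k}.
$$
Take $\mathbf x_k=\mathbf x^{\delta_k}(1+\cdot,\cdot)$ and $t_k=T_k-1$. ∎

**Remark 3.** For a fixed Laplacian $L$, Theorem 2 applies to $kL$ for almost every coupling strength $k>0$. The null set cannot be removed. If $n=2$ and $H+\overline\lambda BK=0$, both agents receive the same inflow, and the error vanishes in finite time.

Inequality (8) also limits the design of the gain at each fixed order.

**Theorem 3.** Let the agent have a free solution with $\omega_0(z)\le0<\omega:=\omega_1(z)$, and let $0<a<b$. Suppose that one gain $K$ yields synchronization to order $m$ on every graph whose nonzero eigenvalues lie in $[a,b]$, with constants that may depend on the graph. Then
$$
e^{(m+1)\omega\tau}<\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}. \tag{13}
$$

*Proof:* Every $\lambda\in[a,b]$ is the nonzero eigenvalue of a two-node graph. Apply Definition 1 to $\mathbf x^\delta(1+\cdot,\cdot)$ on this graph, divide by $\delta$, and let $\delta\downarrow0$. By (6), $\omega_m(\eta_\lambda)<0$. Then (8) gives $\omega_m(\partial_tz)<g/\tau$. On the other hand, (1) gives $\omega_m(\partial_tz)=\omega_{m+1}(z)\ge(m+1)\omega$. ∎

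**Remark 4.** For single-input discrete-time linear agents, You and Xie [16] bound the admissible eigenratio in terms of the unstable eigenvalues of the agent. In (13), the expansion rate is counted once for the state and once more for each derivative.

## IV. Application to Two Classes of Agents

### A. Dissipative agents with a single speed

Let $S=\tau^{-1}I$, and let $\varphi_u$ be the flow of $\dot\xi=F(\xi)$. The inflow $\zeta(t)=z(t,0)$ of a free solution satisfies
$$
\zeta(t+\tau)=f(\zeta(t)),\qquad z(t,\chi)=\varphi_{\tau\chi}(\zeta(t-\tau\chi)),\qquad f:=H\varphi_\tau. \tag{14}
$$
The largest Lyapunov exponent of $f$ is $\Lambda:=\sup_\xi\limsup_k\frac1k\log|Df^k(\xi)|$.

**Theorem 4.** Suppose that $S=\tau^{-1}I$, $F$ is bounded, $H$ has spectral radius below one, and $\mathcal C(\{\underline\lambda,\overline\lambda\},-\alpha)$ holds with $\alpha>0$.

(i) If $\Lambda\le0$, the network synchronizes to every order.

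(ii) If $\Lambda>0$, there is a null set, depending only on the agent and the gain, with the following property. Whenever $L$ has a nonzero eigenvalue outside it, some smooth solution satisfies $\sup_t[\mathbf e(t)]_m=\infty$ for some $m$.

*Proof:* Choose a norm in which $H$ is a strict contraction. A large closed ball $\mathcal B$ in this norm is invariant and absorbing for all recursions $\xi^+=H(\xi+w)$ with $|w|\le\tau\sup|F|$. In particular, $f$ has a fixed point $\xi_*\in\mathcal B$, by Brouwer's theorem.

(i) Fix $\varepsilon>0$. Each point of $\mathcal B$ has a neighborhood on which $|Df^k|<e^{\varepsilon k}$ for some $k\geq1$. By compactness and concatenation, $|Df^k|\le Ce^{\varepsilon k}$ on $\mathcal B$ for all $k$. Fix $k$ with $\max_{\mathcal B}|Df^k|<e^{2\varepsilon k}$.

The mean $\bar x$ satisfies the free boundary condition. Its source is $\frac1n\sum_iF(x_i)=F(\bar x)+O(e^{-\alpha t/2})$, by Theorem 1 with $m=0$. Hence $\bar x(t,0)\in\mathcal B$ for large $t$. Consider (3) with $A=DF(\bar x)$ and $G=H$. Its transition matrix along $k$ round trips starting at $(t,0)$ equals $Df^k(\bar x(t,0))+O(e^{-\alpha t/2})$. This matrix has norm at most $e^{2\varepsilon k}$ after a time that depends only on $\varepsilon$ and a bound for $\|\mathbf x(0)\|_\infty$.

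The evolution operator of this system is therefore bounded by $Ce^{2\varepsilon(t-t_0)/\tau}$, uniformly for bounded data. Such a bound is the only consequence of $\mathcal C(\{0\},\beta)$ used in the proof of Theorem 1. Since $\varepsilon$ is arbitrary, the conclusion of that theorem holds with $\beta=0$.

(ii) Choose $\xi$ and $w$ with $\limsup_k\frac1k\log|Df^k(\xi)w|>0$. Take a smooth curve $\zeta$ on $[-\tau,0]$ that equals $\xi_*$ near both ends and passes through $\xi$ with velocity $w$. Then (14) defines a bounded free solution with $\omega_1(z)>0$, so Theorem 2 applies. It remains to replace its sequence of solutions with a single one.

The network inflow satisfies the analogue of (14), with return map $\mathcal G=(I\otimes H+L\otimes BK)\varphi_\tau$. Let $\Pi$ be the map $\mathbf x\mapsto\mathbf e$. For $t\geq\tau$, the error is obtained from the inflow on $[0,\tau]$ by maps of the form $\Psi=\Pi\varphi_u\mathcal G^k$, with $0\le u\le\tau$.

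For the solutions in Theorem 2, these inflows are bounded in $C^m$, and the errors are bounded in the supremum norm. By the chain rule, the derivatives of the maps $\Psi$ of some order $j\in\{1,\dots,m\}$ are unbounded on a bounded set. By polarization and extraction of a subsequence, there are such maps $\Psi_i$, points $p_i\to p$, and unit vectors $w_i$ with
$$
|p_i-p|\le2^{-i^2},\qquad|D^j\Psi_i(p_i)[w_i,\dots,w_i]|\ge i\,2^{ji^2}.
$$
Take disjoint intervals in a compact subset of $(-\tau,0)$, with centers $\theta_i$ and lengths proportional to $2^{-i}$. Using cutoffs on these intervals, modify the constant curve $p$ so that it equals $p_i+2^{-i^2}(\theta-\theta_i)w_i$ near $\theta_i$. The $i$th modification is $O(2^{Ni-i^2})$ in $C^N$, so the resulting curve is smooth. Join it to $\mathbf 1\otimes\xi_*$ near the ends of $[-\tau,0]$. It then generates a smooth solution for which $\sup|\partial_t^j\mathbf e|\ge i$ for every $i$. ∎

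### B. Ring agents

A *ring agent* has $n_p=q$ channels with arbitrary positive speeds, and
$$
F(x)=(s_1\log M\,\tanh x^1,0,\dots,0),\qquad BK=-H\operatorname{diag}(k_1,\dots,k_q).
$$
Here $M>1$, $x^1$ is the first component of $x$, and $H$ is a signed cyclic permutation matrix. Set
$$
\Theta=\sum_l\frac1{s_l},\qquad p(\lambda)=\prod_l(1-k_l\lambda),\qquad\rho=\max_{\lambda_i\ne0}|p(\lambda_i)| .
$$
To cover the example of [1], we also allow *leader graphs* in this subsection. For these, the first row of $L$ vanishes, and deleting the first row and column leaves a symmetric positive definite matrix. We then define $\mathbf e$ with $\bar x=x_1$.

**Theorem 5.** Consider ring agents on a connected undirected graph or a leader graph, with $0<\rho M<1$. Every smooth solution satisfies
$$
\omega_m(\mathbf e)\le\Theta^{-1}\log(\rho M^{m+1})\qquad\forall m\ge0 .
$$
Equality holds for all $m$ on a nonempty $C^1$-open set of smooth compatible data. The network synchronizes to order $m$ if and only if $\rho M^{m+1}<1$.

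*Proof:* *Step 1: The return map.* Crossing the first channel applies the odd function
$$
f(\xi)=\operatorname{arsinh}(M\sinh\xi).
$$
It satisfies $1\le f'\le M=f'(0)$ and $|f(\xi)-\xi|\le\log M$, and all its derivatives are bounded. Let $\xi_k(\theta)\in\mathbb R^n$ collect the inflows of the first channels at time $\theta+k\Theta$, multiplied by the $k$th power of the product of the signs in $H$. Then $\xi_{k+1}=p(L)f(\xi_k)$, with $f$ acting entrywise.

Let $\pi=\mathbf 1/n$ for an undirected graph, and let $\pi$ be the first coordinate vector for a leader graph. Set $\Pi=I-\mathbf 1\pi^\top$, $\bar\xi_k=\pi^\top\xi_k$, and $d_k=\Pi\xi_k$. Let $D_k$ be the diagonal matrix with entries $\int_0^1f'(\bar\xi_k+ud_{k,i})\,du$. Then
$$
d_{k+1}=p(L)\Pi D_kd_k,\qquad\bar\xi_{k+1}=f(\bar\xi_k)+O(|d_k|^2). \tag{15}
$$
For both types of graph, $L$ is symmetric on $\ker\pi^\top$, and $|\Pi D_kw|\le M|w|$ for $w\in\ker\pi^\top$. Hence $|d_k|\le(\rho M)^k|d_0|$. Moreover,
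$$
\begin{aligned}
d_{k+1}&=f'(\bar\xi_k)\big(p(L)+O(|d_k|)\big)d_k,\\
\xi_{k+1}'&=f'(\bar\xi_k)\big(p(L)+O(|d_k|)\big)\xi_k' .
\end{aligned}\tag{16}
$$
The matrix $p(L)/\rho$ has norm one on $\ker\pi^\top$. The matrix $p(L)$ has norm one on $\mathbb R^n$ for the norm $|\pi^\top w|+|\Pi w|$.

*Step 2: The upper bound.* Since $\sum_k|d_k|<\infty$, products of $k$ consecutive Jacobians in the second line of (16) are $O(M^k)$. The induction of Lemma 2, with sums in place of integrals, gives $|\xi_k^{(j)}|\le CM^{jk}$ for $j\geq1$. Applied next to the first equation in (15), it gives
$$
|d_k^{(j)}|\le C(\rho M^{j+1})^k\|d_0\|_{C^j[0,\Theta]}\quad\text{on }[0,\Theta].
$$
The passage from the initial data to $\xi_0$, and from $\xi_k$ to any point of the ring, consists of entrywise flows over bounded times and polynomials in $L$. These maps preserve $\mathbb R\mathbf 1$ and have bounded derivatives. Leibniz's rule therefore gives
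$$
[\mathbf e(t)]_m\le\kappa\big([\mathbf x(0)]_m\big)\,(\rho M^{m+1})^{t/\Theta}\,[\mathbf e(0)]_m .
$$

*Step 3: The lower bound.* Following characteristics backward from the initial data extends $\xi_0$ to $[-1/s_1,0]$. On a compact interval $J\subset(-1/s_1,0)$, with midpoint $\theta_0$, we can prescribe $\xi_0$ freely, because compactly supported data are compatible.

Let $w\in\ker\pi^\top$ be a unit eigenvector of $L$ with $|p(L)w|=\rho$. For small $\delta>0$, consider all data for which $\xi_0$ is at distance less than $\delta^2$ from $(\theta-\theta_0)\mathbf 1+\delta w$ in $C^1(J)$. This is a nonempty $C^1$-open set. Put $P_k=\prod_{j<k}f'(\bar\xi_j)$. Since $\sum_k|d_k|=O(\delta)$, (16) gives
$$
d_k=\rho^kP_k\big(\pm\delta w+O(\delta^2)\big),\qquad\bar\xi_k'=P_k\big(1+O(\delta)\big), \tag{17}
$$
uniformly in $k$ and $\theta\in J$. As $|\bar\xi_k|\le C(1+k)$, the second identity implies $\int_JP_k\le C(1+k)$. Consequently,
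$$
\int_J|d_k|\le C\delta(1+k)\rho^k. \tag{18}
$$

The function $f$ preserves signs and satisfies $|f(\xi)|\ge|\xi|$. By (15), for small $\delta$, $\bar\xi_k$ keeps opposite signs at the two ends of $J$. It therefore vanishes at some $\theta_k\in J$. At that point, for $j<k$,
$$
|\bar\xi_j|\le|\bar\xi_{j+1}|+C\delta^2(\rho M)^{2j}.
$$
Summing gives $|\bar\xi_j|\le C\delta^2(\rho M)^{2j}$, so $P_k(\theta_k)\ge M^k/2$. By (17),
$$
\max_J|d_k|\ge\tfrac14\delta(\rho M)^k. \tag{19}
$$
Combining (18) and (19) with the inequality $\max_J|u|^2\le C\|u\|_{C^1(J)}\int_J|u|$, we obtain
$$
\|d_k\|_{C^1(J)}\ge\frac{\delta(\rho M^2)^k}{C(1+k)} .
$$
Equality thus holds in the theorem for $m=0$ and $m=1$. By (1), $\omega_m\ge m\omega_1-(m-1)\omega_0$, which gives equality for every $m$. Together with Step 2, this also proves the last assertion. ∎

**Corollary 1.** Theorems 1 and 3 are sharp in the following sense.

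(i) For all $\alpha,\beta>0$, some network satisfying the hypotheses of Theorem 1 has a solution with $\omega_m(\mathbf e)=m\beta-\alpha$ for all $m$.

(ii) Let $0<a<b$, $\omega,\tau>0$, and $m$ satisfy (13). Then some agent with shortest transit time $\tau$, and some gain, satisfy all the hypotheses of Theorem 3 with these values.

*Proof:* (i) Take a ring with $q=s_1=1$, $M=e^\beta$, and $\rho=e^{-\alpha-\beta}$, on a two-node graph. The two conditions of Theorem 1 hold with $R=1$, and with $e^{-\mu}=\rho^2$ and $\mu=0$, respectively. Apply Theorem 5.

(ii) Take $q$ channels of speed $1/\tau$ and $M=e^{q\omega\tau}$. Free solutions satisfy $\xi_k=\operatorname{arsinh}(M^k\sinh\xi_0)$. If $\xi_0$ has a simple zero, then $\omega_0(z)=0$ and $\omega_1(z)=\omega$. As in Chebyshev acceleration of consensus [17], let the numbers $1/k_l$ be the Chebyshev nodes of $[a,b]$. Then $\max_{[a,b]}|p|=1/\cosh(qg)$. For large $q$, every admissible graph satisfies
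$$
\rho M^{m+1}\le2e^{q((m+1)\omega\tau-g)}<1 .
$$
Step 2 of the preceding proof remains valid with any positive upper bound below $1/M$ in place of $\rho$. It gives synchronization to order $m$. ∎

## V. Numerical Example

The example in [1] has $S=\operatorname{diag}(2,\sqrt2)$, $F(x)=(0.1\tanh x^1,0)$, and
$$
H=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
BK=\begin{bmatrix}0&-0.618\\0&0\end{bmatrix},\quad
L=\begin{bmatrix}0&0&0&0\\-1&2&-1&0\\0&-1&1&0\\-1&0&0&1\end{bmatrix}.
$$
These are ring agents on a leader graph, with $M=e^{0.05}$ and $p(\lambda)=1-0.618\lambda$. The nonzero eigenvalues of $L$ are $1$ and $(3\pm\sqrt5)/2$, so $\rho\approx0.76394$. The growth factors per round trip are as follows.

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\rho M^{m+1}$ | 0.803 | 0.844 | 0.888 | 0.933 | 0.981 | 1.031 |

By Theorem 5, the network synchronizes to order four. The fifth derivative of the error has a positive exponential growth rate for an open set of smooth data.

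The first derivative can already diverge under the hypotheses of [1]. Take two scalar agents joined by an edge of weight one, with $S=H=B=Q=1$, $E=-1/4$, $h=\tanh$, and $K=-1/8$. The inequalities of [1, Proposition 3] hold with $G_{12}=1$, $G_{22}=-2$, $R=1$, $\mu=0.55$, and multiplier $0.2$. However, $\rho M^2=\frac34e^{1/2}>1$.

## VI. Conclusion

We have studied how many derivatives of boundary-coupled semilinear hyperbolic agents synchronize. The zero Laplacian eigenvalue, which is absent from the $\mathcal L_2$ test, limits this number. If a free solution steepens, the number is finite for every gain and almost every coupling strength.

For general agents, two gaps remain. The certified rate $\beta$ may exceed the steepening rate of every free solution, so Theorems 1 and 2 need not determine the exact order. Also, Theorem 2 proves instability through a sequence of solutions, and a single divergent solution is constructed only for the classes of Section IV.

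## Appendix

*Proof of Lemma 1:* Write $\Sigma=\operatorname{diag}(s_1,\dots,s_N)$. By (5) and integration by parts, the functional $W=\int_0^1e^{-\mu\chi}v^\top\Sigma^{-1}Rv\,d\chi$ of [1] satisfies $\dot W\le2rW$. Hence
$$
\|U(t,t_0)\|_2\le Ce^{r(t-t_0)}. \tag{20}
$$

*Step 1: Coupling between equal speeds.* Let $A_0$ retain the entries $A_{kl}$ with $s_k=s_l$, and let $U_0$ be its evolution operator. The matrix $A_0$ is the average of $DAD$ over the diagonal sign matrices $D$ that are constant on each group of equal speeds. It therefore satisfies (5), and $U_0$ satisfies (20).

Fix $T>0$. Following characteristics backward gives
$$
\big(U_0(t_0+T,t_0)v\big)_k(\chi)=\sum_{l,\theta}c_{kl\theta}(\chi)\,v_l\big(s_l(\chi/s_k+\theta-T)\big).
$$
Here $\theta$ ranges over at most $C(1+T)^N$ distinct sums of transit times, and a coefficient is zero when the argument of $v_l$ lies outside $[0,1]$. For fixed $k$ and $l$, these arguments are distinct translates of one affine function. Testing (20) on the indicator of a short interval in component $l$ thus isolates each term. Lebesgue differentiation gives $|c_{kl\theta}|\le Ce^{rT}$ almost everywhere, so
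$$
\|U_0(t_0+T,t_0)\|_\infty\le C(1+T)^Ne^{rT}.
$$
Fix $T$ so large that the right-hand side is at most $e^{r'T}$.

*Step 2: Coupling between different speeds.* Let $v$ solve (3), and let $\gamma(t)$ be a characteristic segment of speed $s_k$ within the time interval $[t_0,t_0+T]$. The following identities hold in integrated form:
$$
\begin{aligned}
\frac d{dt}\int_0^1\chi v_l^2\,d\chi&=-s_lv_l(t,1)^2+\int_0^1\big(s_lv_l^2+2\chi v_l(Av)_l\big)\,d\chi,\\
\frac d{dt}\int_{\gamma(t)}^1v_l^2\,d\chi&=(s_l-s_k)\,v_l(t,\gamma(t))^2-s_lv_l(t,1)^2+2\int_{\gamma(t)}^1v_l(Av)_l\,d\chi .
\end{aligned}
$$
By (20), the first identity bounds $\int v_l(t,1)^2dt$ by $C_T\|v(t_0)\|_2^2$. If $s_l\ne s_k$, the second then gives the same bound for $\int v_l(t,\gamma(t))^2dt$.

The difference $v-U_0(\cdot,t_0)v(t_0)$ solves the system of Step 1 with zero data and source $(A-A_0)v$. The $k$th component of this source involves only speeds different from $s_k$. The integral of its absolute value along $\gamma$ is thus at most $C_T\|v(t_0)\|_2$. A backward characteristic path meets the boundary a bounded number of times, so Grönwall's inequality gives
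$$
\|v(t_0+T)\|_\infty\le e^{r'T}\|v(t_0)\|_\infty+C_T\|v(t_0)\|_2 .
$$
Iterate this inequality and use (20). Since $r<r'$, the resulting geometric sum gives the claim at the times $t_0+jT$. Estimate (4) covers the intermediate times. ∎

*Proof of Lemma 3:* We may assume that $P(0)\neq0$ and, after factoring, that $P(\lambda)=1-w\lambda$ with $w\in\mathbb C$. With $u=1/\lambda$, one has $P=(u-w)/u$. For the arcsine distribution $\nu_0$ on $[u_1,u_2]=[1/b,1/a]$, the classical formula for the equilibrium potential of an interval [15] gives
$$
\int\log|u-w|\,d\nu_0\ge\log\frac{u_2-u_1}4,\qquad\int\log u\,d\nu_0=2\log\frac{\sqrt{u_1}+\sqrt{u_2}}2 .
$$
The difference of the two right-hand sides is $-g$. ∎
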